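# Asymptotic Universality of Extremum Encoding for Distributed Sensing of Weak Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider sensors that observe jointly Gaussian signals, with known marginals and unknown cross-covariances, and each send one $k$-bit message to a fusion center. An extremum encoder reports the index of the largest of $2^k$ affine functions of its samples. We prove that any encoder can be replaced by a randomized extremum encoder with the same samples, bits and decoder. The cost is at most $3\rho^{5/3}\sqrt k$ in total variation, where $\rho$ bounds the maximal correlation between the sensor and the rest of the network. The replacement does not depend on the inference task. If the original encoder is handicapped by a vanishing amount of noise, the cost vanishes whenever $k\rho^4\to0$, and this condition cannot be relaxed. We then determine the limiting optimal Bayes risk over all encoders, for fixed numbers of sensors, hypotheses and actions, as $\rho\to0$ with $k$ proportional to $\rho^{-2}$. For bounded unknown delays and long observation windows, this gives the limiting optimal detection and delay-estimation probabilities.

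## I. Introduction

A source far below the noise floor may be invisible to each sensor of a network and still be revealed by the correlation between sensors. Measuring a correlation of size $\rho$ takes on the order of $\rho^{-2}$ bits, so the links become the bottleneck when the signal is weak. The encoders should then be designed for the decision to be made, rather than for waveform reconstruction.

One such design keeps reappearing: send the index of the largest sample. It has been used for correlation estimation [2], for time-delay estimation [3], and, by Weiss and Lancho [1], for detection under an unknown delay. The last work computes the exact error probabilities of the scheme and takes as its benchmark the Neyman–Pearson problem over all $k$-bit encoders, which it leaves unsolved. A continuous-time sequel lists a tight converse as open [4].

Existing optimality results concern particular figures of merit, such as the worst-case squared error of a correlation estimate [5] or certain error exponents for aligned samples [6], [7]. Less is known when several sensors compress. Achievable exponents go back to [8], and exact ones are available under conditional-independence structure [9]. The Gaussian single-letter problem is studied in [10], while the localization bounds in [11] assume Gaussian test channels. For conditionally independent observations, likelihood-ratio quantizers are known to suffice [12]. That reduction does not apply here, since all the evidence lies in the dependence.

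This leads to the following question: *Is extremum encoding a good solution to a few problems, or is it, for weak signals, the solution to all of them?* We show that the latter holds asymptotically for Gaussian signals and one-way messages, once the maximum is taken over a bank of affine filters.

- Theorem 1 converts any encoder into an extremum encoder, with a nonasymptotic error bound that is uniform in the blocklength, the cross-covariances and the task. Proposition 3 shows that the range $k\ll\rho^{-4}$ is the largest possible.
- Theorem 2 uses the log-concavity gained by this conversion. For $k\asymp\rho^{-2}$, it reduces any fixed finite decision problem on a network to an explicit optimization over matrices.
- Section IV solves this optimization for the problem of [1], its multi-sensor version, and delay estimation, with a fixed delay spread and many more samples than bits.

## II. Problem Formulation

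Sensor $i\in\{1,\dots,L\}$ observes $X_i\sim\mathcal N(0,I_{N_i})$ and sends $M_i=f_i(X_i)\in\{1,\dots,2^{k_i}\}$. The fusion center receives the messages and may have its own standard Gaussian observation $Y$. All observations are jointly Gaussian, and the unknown parameter affects only their cross-covariances. Delays, Doppler shifts and multipath channels are examples. Randomized encoders are covered by conditioning on their randomness.

We call the network *$\rho$-weak*, where $0<\rho<1$, if the maximal correlation between each $X_i$ and all the other observations is at most $\rho$. For a pair $(X,Y)$, this means that $H\triangleq\mathbb E[YX^{\mathsf T}]$ has operator norm $\|H\|\le\rho$. The model of [1], with variances normalized to one under both hypotheses, tests $H=0$ against $\rho$ times an unknown shift.

A $k$-bit *extremum encoder* has the form
$$
g(x)=\arg\max_{m\in\mathcal M}\{\langle a_m,x\rangle+b_m\},\qquad \mathcal M\subseteq\{1,\dots,2^k\}. \tag{1}
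$$
The encoder of [1] is the case in which the $a_m$ are the coordinate vectors and $b_m=0$.

Throughout, logarithms are natural and $K\triangleq k\ln2$. The standard Gaussian law is $\mu$, and $Z\sim\mu$ is independent of everything else. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We use the following standard facts; see [15] for the first three.

**(F1)** The log-Sobolev inequality: $D(\nu\|\mathcal N(a,I))\le\frac12\int|\nabla\log\frac{d\nu}{d\mu}-a|^2d\nu$.

**(F2)** If $M-X-Y$ is a Markov chain, then $I(M;Y)\le\|H\|^2I(M;X)$. This follows from entropy decay along the Ornstein–Uhlenbeck semigroup and data processing.

**(F3)** If $d\nu/d\mu$ is log-concave, then $\operatorname{Var}_\nu\varphi\le\int|\nabla\varphi|^2d\nu$. In particular, $\operatorname{Cov}(\nu)\preceq I$.

**(F4)** If $\nu$ has mean $c$ and covariance $V$, then $2D(\nu\|\mu)\ge|c|^2+\operatorname{tr}(V-I-\log V)$, since Gaussians maximize entropy. The bound also holds with $V$ the second-moment matrix and $|c|^2$ omitted. If $V\preceq I$, the trace is at least $\frac12\|I-V\|_F^2$.

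**(F5)** If $\psi(s)=\log\mathbb E\,p(s+Z)$ with $p\ge0$ bounded, then $\nabla\psi(s)$ and $I+\nabla^2\psi(s)$ are the mean and covariance of $Z$ reweighted by $p(s+Z)$.

For a $k$-bit message $M$, the law $\nu_M$ of $X$ given $M$ satisfies $D(\nu_M\|\mu)\le\log(1/P(M))$. The right side has mean at most $K$ and exceeds $K+x$ with probability at most $e^{-x}$. Hence the centroid $c=\mathbb E[X|M]$ satisfies
$$
\mathbb E\,cc^{\mathsf T}\preceq I,\qquad \mathbb E|c|^2\le2K,\qquad \mathbb E|c|^4=O(K^2). \tag{2}
$$

## III. Main Results

We begin with the conversion scheme and bound its error at finite blocklength. We then compare arbitrary encoders with Gaussian test channels and obtain the optimal risk.

### A. Proposed Conversion to an Extremum Encoder

The idea is to perturb the given encoder with a little noise, freeze a random part of that noise, and fit a logistic regression to the result.

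*Scheme definition:* Fix a $k$-bit encoder $f$ and $\eta\in(0,1)$. Let $\mathcal M$ be its set of messages of positive probability.

1. **Perturbation.** Draw $T$ uniformly from $(0,\eta)$, then $A\sim\mathcal N(0,TI)$, and put $\Omega=(T,A)$. For $m\in\mathcal M$, let
$$
q_m(x)\triangleq\mathbb P\big(f(\sqrt{1-\eta}\,x+A+\sqrt{\eta-T}\,Z)=m\,\big|\,\Omega\big)>0 .
$$
2. **Regression.** Choose affine functions $\ell_m$ that minimize
$$
-\int\sum_mq_m\log p_m\,d\mu,\qquad p_m\triangleq\frac{e^{\ell_m}}{\sum_je^{\ell_j}}. \tag{3}
$$
3. **Encoder.** With independent standard Gumbel variables $G_m$, send
$$
J\triangleq\arg\max_m\{\ell_m(X)+G_m\}.
$$

Given $\Omega$ and the $G_m$, this encoder has the form (1). The decoder is unchanged and needs none of this randomness. Given $\Omega$ alone, message $m$ is sent with probability $p_m(X)$, and we call any rule of that form a *softmax encoder*. Each $p_m$ is log-concave.

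To see that the minimizer exists, set one $\ell_m$ to zero. The objective is then strictly convex and at least $\int\sum_mq_m(\max_j\ell_j-\ell_m)\,d\mu$. This lower bound is continuous, positively homogeneous in the coefficients, and positive away from zero. So there is a unique minimizer, which is measurable in $\Omega$. Its first-order conditions are
$$
\int p_m\,d\mu=\int q_m\,d\mu,\qquad\int xp_m\,d\mu=\int xq_m\,d\mu. \tag{4}
$$

Let $X^\eta\triangleq\sqrt{1-\eta}\,X+A+\sqrt{\eta-T}\,Z$. This is $X$ with a fraction $\eta$ of its power replaced by independent Gaussian noise. Put $M=f(X^\eta)$. By (4), the pairs $(M,\Omega)$ and $(J,\Omega)$ have the same law and the same centroid function
$$
c(m,\omega)\triangleq\mathbb E[X\,|\,M=m,\Omega=\omega].
$$
Let $\tilde P_H$ be the law obtained by drawing $(m,\omega)$ from this common law and then $Y\sim\mathcal N(Hc(m,\omega),I)$. Under $\tilde P_H$, the decoder sees a known waveform, passed through $H$, in white noise.

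### B. Nonasymptotic Performance Analysis

We show that both encoders are close to $\tilde P_H$. In the first two propositions, $(X,Y)$ is any pair with $\|H\|\le\rho<1$.

*The original encoder.* Revealing Gaussian side information at a random strength is the idea of stochastic localization [13], [14]. Here the side information is independent of $Y$, and (F2) supplies a second factor of $\rho^2$.

**Proposition 1 (Arbitrary encoders).** We have
$$
D(P_{M\Omega Y}\|\tilde P_H)\le\frac{1-\eta}{\eta}\rho^4K .
$$

*Proof:* Realize $X^\eta$ as $\sqrt{1-\eta}\,X+A_\eta$, where $(A_t)$ is an independent Brownian motion and $A=A_T$. Put $\bar H=\sqrt{1-\eta}\,H$. Given $(A_t,Y)$, the vector $X^\eta$ is Gaussian with mean $A_t+\bar H^{\mathsf T}Y$ and covariance $V_t=(1-t)I-\bar H^{\mathsf T}\bar H\succ0$. Define
$$
h_t(m,z)=\mathbb P\big(f(z+V_t^{1/2}Z)=m\big),\qquad h_t^0(m,z)=\mathbb E\,h_t(m,z+\bar H^{\mathsf T}Y),
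$$
$$
w_t=\nabla\log h_t(M,A_t+\bar H^{\mathsf T}Y),\qquad u_t=\nabla\log h_t^0(M,A_t).
$$
Bayes' rule gives $u_t=\mathbb E[w_t|M,A_t]$. Gaussian integration by parts gives $\mathbb E[X|M,A_t]=\sqrt{1-\eta}\,u_t$, so $Hc=\bar Hu_T$.

Both $h_t$ and $h_t^0$ are positive solutions of the backward heat equation. By Cauchy–Schwarz, $|\nabla h|^2/h$ is bounded for each of them on $[0,\eta]$. We may therefore apply Itô's formula to $\sum_mh\log h$ and take expectations, which yields
$$
\frac{d}{dt}I(M;Y|A_t)=\tfrac12\mathbb E|w_t|^2-\tfrac12\mathbb E|u_t|^2=\tfrac12\mathbb E|w_t-u_t|^2 .
$$
Integrating and applying (F2) given $A_\eta$, we get
$$
\int_0^\eta\mathbb E|w_t-u_t|^2dt\le2I(M;Y|A_\eta)\le2\rho^2K. \tag{5}
$$
The density of $Y$ given $(M,A_t)$, relative to $\mu$, has logarithmic gradient $\bar Hw_t$. Thus (F1) bounds the required divergence by $\frac1{2\eta}\int_0^\eta\mathbb E|\bar H(w_t-u_t)|^2dt$, and (5) finishes the proof. ∎

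*The fitted encoder.* For softmax encoders, log-concavity takes the place of the side information.

**Proposition 2 (Softmax encoders).** If $J$ is the output of any $k$-bit softmax encoder and $c=\mathbb E[X|J]$, then
$$
\mathbb E\,D\big(P_{Y|J}\,\|\,\mathcal N(Hc,I)\big)\le\frac{2\rho^4K}{(1-\rho^2)^2}.
$$

*Proof:* Write $X=H^{\mathsf T}Y+(I-H^{\mathsf T}H)^{1/2}W$, with $W\sim\mu$ independent of $Y$. Put $B=H(I-H^{\mathsf T}H)^{-1/2}$, so that $\|B\|^2\le\rho^2/(1-\rho^2)$. Let $\psi_m(y)=\log\mathbb P(J=m|Y=y)$. By (F5),
$$
\nabla^2\psi_m(y)=-BFB^{\mathsf T},\qquad F\triangleq I-\operatorname{Cov}(W|J=m,Y=y).
$$
Since $p_m$ is log-concave, (F3) gives $F\succeq0$. Hence $\psi_m$ is concave, and (F3) applies to the law of $Y$ given $J=m$ as well.

Integration by parts gives $\mathbb E[\nabla\psi_J(Y)|J]=\mathbb E[Y|J]=Hc$. By (F1) and then (F3), the required divergence is at most
$$
\tfrac12\mathbb E|\nabla\psi_J(Y)-Hc|^2\le\tfrac12\mathbb E\|\nabla^2\psi_J(Y)\|_F^2\le\tfrac12\|B\|^4\,\mathbb E\|F\|_F^2 .
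$$
Finally, (F4) gives $\mathbb E\|F\|_F^2\le4I(W;J,Y)=4I(W;J|Y)\le4K$. ∎

**Theorem 1 (Universality).** Convert arbitrary encoders $f_1,\dots,f_L$ independently by the scheme, and let $P_{\rm ext}$ be the law of $(J_1,\dots,J_L,Y)$. The following hold in every $\rho$-weak network.

(a) For every $\eta\in(0,1)$, the law of $(f_1(X_1^\eta),\dots,f_L(X_L^\eta),Y)$ is within total variation
$$
2\rho^2\sum_i\sqrt{k_i/\eta}
$$
of $P_{\rm ext}$.

(b) For $\eta=\rho^{2/3}/2$, the law of $(f_1(X_1),\dots,f_L(X_L),Y)$ is within total variation
$$
3\rho^{5/3}\sum_i\sqrt{k_i}
$$
of $P_{\rm ext}$.

*Proof:* First let $L=1$. In (a) we may assume $\rho^2\le1/2$, since otherwise the bound exceeds one. By Propositions 1 and 2 and Pinsker's inequality, the distance is at most
$$
\rho^2\sqrt{K/\eta}\,\Big(\sqrt{(1-\eta)/2}+2\sqrt\eta\Big)\le\rho^2\sqrt{4.5K/\eta}\le2\rho^2\sqrt{k/\eta}.
$$

In (b) we may likewise assume $\rho^2\le1/3$. The law of $(X,Y)$ under $H$ is the law of $(X^\eta,Y)$ under $H'=H/\sqrt{1-\eta}$, and $\|H'\|<1$. We compare in three steps.

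- Proposition 1 bounds the divergence of the original system from $\tilde P_{H'}$ by $\rho^4K/(\eta(1-\eta))\le4\rho^{10/3}K$.
- Since $\|H'-H\|\le\eta\rho$, (2) gives $D(\tilde P_{H'}\|\tilde P_H)\le\rho^{10/3}K/4$.
- Proposition 2 bounds the divergence of the converted system from $\tilde P_H$ by $4.5\rho^{10/3}K$.

The distance is thus at most $(\sqrt2+1/\sqrt8+3/2)\rho^{5/3}\sqrt K\le3\rho^{5/3}\sqrt k$.

For general $L$, replace the encoders one at a time. When replacing encoder $i$, let all the other observations, whitened, play the role of $Y$. Applying the other encoders cannot increase total variation, so the errors add. ∎

Consequently, every error probability, and every risk with loss in $[0,1]$, is preserved up to these bounds at all parameter values at once. For a Bayes problem, fixing the best realization of the randomness gives deterministic extremum encoders. If $k\rho^4\to0$, the choice $\eta=\rho^2\sqrt k$ in (a) makes both the added noise and the error per sensor vanish. The next result shows that this range cannot be extended.

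**Proposition 3 (Limit of universality).** There is an absolute constant $c_0>0$ with the following property. For all $\rho\in(0,1)$, $k\ge1$, $\eta\le1/2$ and $\varepsilon>0$, there is a two-sensor test of $H=0$ against a random $H$ with $\|H\|=\rho$ in which:

- some $k$-bit encoder applied to $X^\eta$ attains $P_{\rm D}-P_{\rm FA}\ge c_0\min(1,\rho^2\sqrt k)$;
- every $k$-bit extremum encoder applied to $X$, randomized or not and with any decoder, has $P_{\rm D}-P_{\rm FA}\le\varepsilon$.

Here $P_{\rm D}$ and $P_{\rm FA}$ are the detection and false-alarm probabilities.

*Proof:* Split $X$ and $Y$ into $k$ blocks of length $n$. Under the alternative, let $Y^b=O_bW^b$, where $W^b=\rho X^b+\sqrt{1-\rho^2}Z^b$ and the $O_b$ are independent Haar orthogonal matrices. The null is the same model with $\rho=0$.

Let the encoder report whether the energy of each block exceeds its median, and let the decoder compute the same bits from $Y$. Under the alternative, the two standardized energies of a block tend, as $n\to\infty$, to a Gaussian pair with correlation $(1-\eta)\rho^2$. For large $n$, the bits therefore agree with probability at least $1/2+\rho^2/(4\pi)$, against $1/2$ under the null. The blocks are independent, so a majority vote gives the first claim.

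An extremum encoder depends on $X^b$ only through a projection $\Pi_bX^b$ of rank $2^k$. The vector $Y^b$ is $|W^b|$ times an independent uniform direction. Moreover, $|W^b|^2$ is $|\Pi_bW^b|^2$ plus a $\chi^2_{n-2^k}$ variable independent of $(\Pi_bX^b,\Pi_bW^b)$. A bounded shift changes that $\chi^2$ law by $o(1)$ in total variation as $n\to\infty$. Hence the laws of $(\Pi_bX^b,Y^b)_{b\le k}$ under the two hypotheses merge, uniformly in the projections. ∎

### C. Gaussian Test Channels and Their Relation to the Optimal Risk

We now let $\rho\to0$ along a sequence on which each $\rho^2k_i$ has a finite positive limit. Fix $L$ and a finite parameter set $\Theta$. Write $X_{L+1}=Y$, omitting all terms that involve it if there is no such observation. Under $\theta\in\Theta$, let
$$
\mathbb E[X_jX_i^{\mathsf T}]=\rho H_{ji}^\theta,\qquad\|H_{ji}^\theta\|\le1,\qquad1\le i<j\le L+1 .
$$
The dimensions and the matrices may vary arbitrarily along the sequence. The network is $O(\rho)$-weak.

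A *design* $C$ consists of matrices satisfying
$$
0\preceq C_i\prec I,\qquad-\tfrac12\log\det(I-C_i)\le K_i\qquad(i\le L), \tag{6}
$$
together with $C_{L+1}=I$. It describes the Gaussian test channels $U_i=C_i^{1/2}X_i+(I-C_i)^{1/2}Z_i$, and (6) says that $I(U_i;X_i)\le K_i$. Define the positive semidefinite matrix
$$
\Gamma(C)_{\theta\theta'}\triangleq\rho^2\sum_{i<j}\operatorname{tr}\big(C_jH_{ji}^\theta C_i(H_{ji}^{\theta'})^{\mathsf T}\big). \tag{7}
$$
It is bounded, because $\operatorname{tr}C_i\le2K_i$.

Fix a finite action set and weights $w(\theta,a)\ge0$, representing prior times loss. For known signals with Gram matrix $\Gamma$ in unit white noise, the Bayes risk is the continuous function
$$
r(\Gamma)\triangleq\mathbb E\min_a\sum_\theta w(\theta,a)e^{\xi_\theta-\Gamma_{\theta\theta}/2},\qquad\xi\sim\mathcal N(0,\Gamma).
$$

**Theorem 2 (Optimal risk).** In this setting, the infimum $R^*$ of the Bayes risk over all encoders and decoders satisfies
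$$
R^*=\inf_Cr(\Gamma(C))+o(1).
$$
This value is attained, up to $o(1)$, by deterministic extremum encoders.

The converse needs a central limit theorem that does not assume any block structure in the encoder. The following result provides it.

**Proposition 4 (Gaussian projections).** Let $\nu$ be the random conditional law of $X$ given the output of a softmax encoder with $K=O(\rho^{-2})$. Let $c$ and $V$ be its mean and covariance. Let $s$ be independent of $\nu$, with $|s|=O_P(1)$. Suppose that $\mathbb E\varphi(s)\le\mathbb E\varphi(\sigma Z)$ for all convex $\varphi$, where $\sigma=O(\rho)$. Then
$$
\log\int e^{\langle s,x\rangle}\nu(dx)=\langle s,c\rangle+\tfrac12s^{\mathsf T}Vs+o_P(1).
$$

*Proof:* By Caffarelli's contraction theorem [16], the Brenier map $\Psi$ from $\mu$ to $\nu$ satisfies $0\preceq\nabla\Psi\preceq I$. Put $\Delta(z)=\Psi(z)-z$. A change of variables and an integration by parts, as in [17], give
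$$
D(\nu\|\mu)=\int\big(\tfrac12|\Delta|^2+\operatorname{tr}\nabla\Delta-\log\det\nabla\Psi\big)d\mu\ge\tfrac12\int\|\nabla\Delta\|_F^2\,d\mu .
$$
Hence $\mathbb E\|\nabla\Delta(Z)\|_F^2\le2K$.

Let $\mathcal P_\delta$ be the Ornstein–Uhlenbeck semigroup at time $\delta=\sqrt\rho$. Set $\Psi_\delta(z)=z+\mathcal P_\delta\Delta(z)$, which is again 1-Lipschitz. The Hermite expansion and the inequality $(1-e^{-j\delta})^2\le j\delta$ give
$$
\mathbb E\langle s,\Psi(Z)-\Psi_\delta(Z)\rangle^2\le2\sigma^2\delta K\to0. \tag{8}
$$

The Hessian of $\langle s,\Psi_\delta\rangle$ is $\sum_as_aB_a$, where $B_a=\nabla^2\mathcal P_\delta\Delta_a$. Apply the bound $|\nabla\mathcal P_\delta\varphi|^2\le\mathcal P_\delta(\varphi^2)/(2\delta)$ from [15] to the directional derivatives of each $\Delta_a$. This gives
$$
\Xi\triangleq\sum_aB_a^2\preceq\frac{\mathcal P_\delta((\nabla\Delta)^2)}{2\delta},
$$
so $\|\Xi\|\le1/(2\delta)$ and $\mathbb E\operatorname{tr}\Xi(Z)\le K/\delta$. Convex domination and Wick's formula now yield
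$$
\mathbb E\operatorname{tr}\Big(\sum_as_aB_a(Z)\Big)^4\le3\sigma^4\,\mathbb E\operatorname{tr}\Xi(Z)^2=O(\rho^2/\delta^2)\to0. \tag{9}
$$

By Chatterjee's inequality [18, Thm. 2.2], $\varphi(Z)$ is within total variation
$$
\frac{2\sqrt5\,(\mathbb E|\nabla\varphi|^4)^{1/4}(\mathbb E\|\nabla^2\varphi\|^4)^{1/4}}{\operatorname{Var}\varphi(Z)}
$$
of the Gaussian with the same mean and variance. Apply it to $\varphi=\langle s,\Psi_\delta\rangle$, given $(s,\nu)$. When the variance is small, both centered laws are near a point mass instead.

By (8) and (9), the Lévy distance between the conditional law of $\langle s,\Psi(Z)-c\rangle$ and $\mathcal N(0,s^{\mathsf T}Vs)$ therefore tends to zero in probability. This variable is centered and $|s|$-Lipschitz in $Z$, so its exponential is uniformly integrable for bounded $|s|$. The claim follows. ∎

*Proof of Theorem 2, converse:* By Theorem 1(b), conversion changes the risk by $O(\rho^{2/3})$. Fixing the best values of the $\Omega_i$, we may assume that all encoders are softmax.

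For fixed $t\in\mathbb R^\Theta$, let $P_t$ be the model with $H_{ji}=\sum_\theta t_\theta H_{ji}^\theta$, which is well defined for small $\rho$. Under $P_0$ the sensors are independent, and all $o_P$ terms refer to $P_0$. Let $\nu_i$ be the law of $X_i$ given $M_i$, with mean $c_i$ and covariance $I-F_i$. By (F3) and (F4),
$$
0\preceq F_i\preceq I,\qquad\mathbb E\|F_i\|_F^2\le4K_i\qquad(i\le L).
$$
For the fusion center, let $\nu_{L+1}$ be the point mass at $Y$, so that $c_{L+1}=Y$ and $F_{L+1}=I$.

*Step 1: a sequential model.* Define $\hat P_t$ by generating the observations in order. Given $M_1,\dots,M_{j-1}$, draw
$$
X_j\sim\mathcal N(s_j,I),\qquad s_j\triangleq\rho\sum_{i<j}H_{ji}c_i,
$$
and encode it if $j\le L$.

Given the earlier messages, encoder $j$ is a softmax encoder of the standard vector $X_j-s_j$. Its centroid is $\tilde c_j=\nabla\psi(s_j)$, where $\psi(s)=\log\int p_{M_j}(s+z)\mu(dz)$, while $c_j=\nabla\psi(0)$. By (F3) and (F5), $-I\preceq\nabla^2\psi\preceq0$, so $|\tilde c_j-c_j|\le|s_j|$. Since $\mathbb E|\tilde c_j|^2\le2K_j$, induction gives $\mathbb E|s_j|^2=O(1)$ under $\hat P_t$.

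We interpolate between $P_t$ and $\hat P_t$. In hybrid $j$, the first $j-1$ messages follow $\hat P_t$. The remaining vectors $X_l$, $l\ge j$, then have the joint covariance of $P_t$ and means $\rho\sum_{i<j}H_{li}c_i$. The first hybrid is $P_t$ and the last is $\hat P_t$.

In hybrid $j$, apply Proposition 2 to $X_j-s_j$ and the whitened later observations. Up to divergence $O(\rho^4K_j)$, conditioning on $M_j$ only adds $\rho H_{lj}\tilde c_j$ to their means. Replacing $\tilde c_j$ by $c_j$ costs divergence $O(\rho^2\mathbb E|s_j|^2)$ and gives hybrid $j+1$. By Pinsker's inequality, the laws of $(M_1,\dots,M_L,Y)$ under $P_t$ and $\hat P_t$ are thus within total variation $O(\rho)$.

*Step 2: the likelihood ratio.* On these data,
$$
\Lambda_t\triangleq\frac{d\hat P_t}{dP_0}=\prod_j\int e^{\langle s_j,x\rangle-|s_j|^2/2}\nu_j(dx).
$$
It is uniformly integrable, because $D(\hat P_t\|P_0)\le\frac12\sum_j\mathbb E_{\hat P_t}|s_j|^2=O(1)$.

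Under $P_0$, the vector $s_j$ is independent of $M_j$. It is also a conditional expectation of $\rho\sum_{i<j}H_{ji}X_i$, a centered Gaussian vector with covariance at most $O(\rho^2)I$. By Jensen's inequality, Proposition 4 applies to each factor with $j\le L$, and so
$$
\log\Lambda_t=\langle t,\xi\rangle-\tfrac12\sum_js_j^{\mathsf T}F_js_j+o_P(1),\qquad\langle t,\xi\rangle\triangleq\sum_j\langle s_j,c_j\rangle .
$$
By (2) and independence, $\xi$ is tight. For the same reason, the terms of $s_j^{\mathsf T}F_js_j$ that involve two different centroids have second moment $O(\rho^2)$. Therefore
$$
\log\Lambda_t=\langle t,\xi\rangle-\frac{\rho^2}2\sum_{i<j}c_i^{\mathsf T}H_{ji}^{\mathsf T}F_jH_{ji}c_i+o_P(1). \tag{10}
$$

*Step 3: short labels.* We show that a short label of each message nearly determines the quadratic term. Fix a sensor $i\le L$ and drop its index.

Consider the positive operator $B\mapsto\mathbb E[(c^{\mathsf T}Bc)cc^{\mathsf T}]$ on symmetric matrices. With $c'$ an independent copy of $c$, its squared Hilbert–Schmidt norm is
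$$
\mathbb E\langle c,c'\rangle^4\le3\,\mathbb E|c'|^4=O(K^2),
$$
by Jensen's inequality and (2). Let $E_1,\dots,E_R$ be its leading orthonormal eigenvectors, with $R=\lceil1/\rho\rceil$, or all of them if there are fewer. The remaining eigenvalues are $O(K\sqrt\rho)$.

Let the label $\tau=\tau(M)$ list the integer parts of the numbers $c^{\mathsf T}E_rc$ and of the numbers $\langle H_{L+1,i}^\theta c,H_{L+1,i}^{\theta'}c\rangle$. Each number is at most $|c|^2$ in magnitude, so each entry has entropy $O(\log K)$. With $\iota\triangleq\log(1/P(\tau))$, we get
$$
\mathbb E\,\iota=O(\rho^{-1}\log K)=o(\rho^{-2}). \tag{11}
$$
Put $\bar C=\mathbb E[cc^{\mathsf T}|\tau]$. Splitting a symmetric $B$ along the span of the $E_r$ and its orthogonal complement gives
$$
\mathbb E\big(c^{\mathsf T}Bc-\operatorname{tr}B\bar C\big)^2\le O(R+K\sqrt\rho)\,\|B\|_F^2=o(\rho^{-2})\|B\|_F^2. \tag{12}
$$
We also have $c^{\mathsf T}Bc-\operatorname{tr}BF=\mathbb E[X^{\mathsf T}BX-\operatorname{tr}B\,|\,M]$, so
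$$
\mathbb E\big(c^{\mathsf T}Bc-\operatorname{tr}BF\big)^2\le2\|B\|_F^2. \tag{13}
$$

*Step 4: the labels determine a design.* Let $\Sigma=\mathbb E[XX^{\mathsf T}|\tau]$ and $C'=\Sigma^{-1/2}\bar C\,\Sigma^{-1/2}$. Since $\Sigma-\bar C=\mathbb E[I-F|\tau]\succ0$, we have $0\preceq C'\prec I$. Use $\log\det\Sigma\le\operatorname{tr}(\Sigma-I)$, and then average (F4) over $M$ given $\tau$, using the concavity of $\log\det$. This gives
$$
-\log\det(I-C')\le\operatorname{tr}(\Sigma-I)-\log\det(\Sigma-\bar C)\le2\,\mathbb E\Big[\log\tfrac1{P(M)}\,\Big|\,\tau\Big]\le2(K+\iota).
$$
By convexity, $C\triangleq C'K/(K+\iota)$ satisfies (6), and $\|C-C'\|_*\le2\iota$.

The law of $X$ given $\tau$ has divergence at most $\iota$ from $\mu$. So (F4) and the inequality $(\sqrt x-1)^2\le x-1-\log x$ give $\|\Sigma^{1/2}-I\|_F^2\le2\iota$. Now $\bar C=(\Sigma^{1/2}C'^{1/2})(\Sigma^{1/2}C'^{1/2})^{\mathsf T}$, with $C'\preceq I$ and $\operatorname{tr}C'\le2(K+\iota)$. Hence, by Cauchy–Schwarz and (11),
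$$
\|\bar C-C\|_*\le4\sqrt{\iota(K+\iota)}+4\iota=o_P(\rho^{-2}). \tag{14}
$$

Restore the indices, and take $i<j\le L$ and $H=H_{ji}$. Up to errors $o_P(\rho^{-2})$,
$$
c_i^{\mathsf T}H^{\mathsf T}F_jHc_i\approx\operatorname{tr}(F_jHC_iH^{\mathsf T})\approx c_j^{\mathsf T}HC_iH^{\mathsf T}c_j\approx\operatorname{tr}(C_jHC_iH^{\mathsf T}).
$$
The first step uses (12) and (14) at sensor $i$. The second uses (13) at sensor $j$, and the third uses (12) and (14) at sensor $j$. Each time, $B$ is independent of the message concerned and $\mathbb E\|B\|_F^2=O(\rho^{-2})$.

For $j=L+1$, the label determines $|H_{ji}c_i|^2$ up to $O(1)$, and (14) gives the same conclusion. So (10) becomes
$$
\log\Lambda_t=\langle t,\xi\rangle-\tfrac12t^{\mathsf T}\Gamma(C)t+o_P(1), \tag{15}
$$
where the design $C$ is a function of the labels.

*Step 5: the labels are uninformative.* The marginal law of each label does not depend on $t$. By the chain rule, (F2) and (11), the divergence between their joint laws under $P_t$ and $P_0$ is
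$$
\sum_iI(\tau_i;\tau_{i+1},\dots,\tau_L)\le O(\rho^2)\sum_i\mathbb E\,\iota_i\to0 .
$$
With Step 1, this shows that $\mathbb E_0[\Lambda_t|\tau_1,\dots,\tau_L]\to1$ in $L^1$.

Every subsequence has a further subsequence on which $(\xi,\Gamma(C))$ converges in law under $P_0$, say to $(\xi_\infty,\Gamma_\infty)$. By (15) and uniform integrability,
$$
\mathbb E\big[e^{\langle t,\xi_\infty\rangle-t^{\mathsf T}\Gamma_\infty t/2}\,\big|\,\Gamma_\infty\big]=1\qquad\text{for every }t.
$$
Thus $\xi_\infty$ is conditionally $\mathcal N(0,\Gamma_\infty)$, which is a mixed normal limit in the sense of [20].

Write $\Lambda_\theta$ for $\Lambda_t$ at the coordinate vector of $\theta$. By Step 1, the best decoder has risk $\mathbb E_0\min_a\sum_\theta w(\theta,a)\Lambda_\theta+o(1)$. This tends to $\mathbb E\,r(\Gamma_\infty)=\lim\mathbb E_0\,r(\Gamma(C))$. Since $C$ is always a design, the converse follows.

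*Achievability:* Take any sequence of designs, and multiply each $C_i$, $i\le L$, by $1-K_i^{-1/3}$. This changes $\Gamma$ by $o(1)$ and ensures that $I(U_i;X_i)\le K_i-K_i^{2/3}$.

At each sensor, use the likelihood encoder of [19]. Draw $2^k$ independent standard Gaussian codewords $U(m)$, and send the index $J$ that maximizes $\log p_{X|U}(X|U(m))+G_m$. The part that is quadratic in $X$ does not depend on $m$, so this is an extremum encoder.

By the soft-covering lemma [19], the laws of $(X,U(J))$ and $(X,U)$ are within total variation $\mathbb P(\jmath>K-x)+e^{-x/2}$ for every $x>0$. Here $\jmath$ is the information density of the test channel, whose variance is $\operatorname{tr}C\le2K$. The bound tends to zero for $x=K^{2/3}/2$. The marginal of each $X_i$ does not depend on $\theta$, so the fusion center obtains $U=(U_1,\dots,U_L,Y)$ up to $o(1)$ in total variation under every $\theta$.

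This vector is $\mathcal N(0,I+B_\theta)$, where $B_\theta$ has zero diagonal blocks and off-diagonal blocks $\rho C_j^{1/2}H_{ji}^\theta C_i^{1/2}$. We have $\|B_\theta\|\to0$ and $\frac12\operatorname{tr}B_\theta B_{\theta'}=\Gamma_{\theta\theta'}$. Its log-likelihood ratio with respect to $\mu$ is therefore
$$
\tfrac12U^{\mathsf T}B_\theta U-\tfrac12\Gamma_{\theta\theta}+o_P(1). \tag{16}
$$
Diagonalizing linear combinations of the $B_\theta$ and applying the central limit theorem shows that the quadratic forms are asymptotically $\mathcal N(0,\Gamma)$. The limiting likelihood ratios have mean one, so the likelihood ratios are uniformly integrable and the Bayes risk is $r(\Gamma)+o(1)$. Fixing the best codebooks and Gumbel variables completes the proof. ∎

## IV. Results for Detection and Delay Estimation

Let $L$ sensors send $k$ bits each. Set $\ell=1$ if the fusion center has its own sensor and $\ell=0$ otherwise, with $L+\ell\ge2$. Under the alternative,
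$$
x_i[n]=\sqrt\rho\,s[n-d_i]+\sqrt{1-\rho}\,z_i[n],\qquad0\le n<N,
$$
where $s$ and the $z_i$ are independent standard white Gaussian processes. Here $d_1=0$, and the other delays are unknown integers in $\{-d_m,\dots,d_m\}$. Under the null, the sensors observe independent standard white noise. The normalized problem of [1] is the case $L=\ell=1$.

Let $\Phi$ be the standard Gaussian distribution function and $Q=1-\Phi$. Put $n_d=2d_m+1$ and $p(a)=\int\Phi(z+a)^{n_d-1}\mu(dz)$, and define
$$
\beta(x)\triangleq\frac{\ell Lx+\binom L2x^2}{-\ln(1-x)},\qquad\beta\triangleq\sup_{0<x<1}\beta(x).
$$

**Proposition 5 (Optimal performance).** Fix $L$ and $d_m$. Let $\rho\to0$, $2\rho^2K\to\mathcal E\in(0,\infty)$ and $N/k\to\infty$, and allow shared randomness.

(a) At false-alarm level $\alpha\in(0,1)$, the largest detection probability that can be guaranteed for all delays tends to
$$
Q\big(Q^{-1}(\alpha)-\sqrt{\beta\mathcal E}\big).
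$$

(b) Suppose that $L+\ell=2$ and $d_m\ge1$, and that the signal is present with a uniformly distributed delay. The largest probability of estimating the delay correctly tends to
$$
p\Big(\sqrt{\beta\mathcal E\,n_d/(n_d-1)}\Big).
$$

*Proof:* Each $H_{ji}^\theta$ is a truncated shift $S_d$, and $\operatorname{tr}(C_jS_dC_iS_d^{\mathsf T})\le\frac12(\operatorname{tr}C_i^2+\operatorname{tr}C_j^2)$. Applying the definition of $\beta$ to each eigenvalue and using (6), we find that every design satisfies
$$
\Gamma_{\theta\theta}\le\rho^2\sum_{i\le L}\Big(\ell\operatorname{tr}C_i+\tfrac{L-1}2\operatorname{tr}C_i^2\Big)\le2\rho^2K\beta .
$$

For the converse in (a), apply Theorem 2 to the null and one alternative. Every weighted sum of the two error probabilities is asymptotically at least its minimum for a known signal of energy $\beta\mathcal E$. Choosing the weights tangent to that signal's operating characteristic at $\alpha$ gives the bound.

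For the converse in (b), combine Theorem 2 with Mulgund's resolution of the weak simplex conjecture [21, Cor. 2.8]. It states that $n_d$ equiprobable signals of energy at most $E$, in unit white noise, are decoded correctly with probability at most $p(\sqrt{En_d/(n_d-1)})$. Equality holds for a regular simplex.

For achievability, fix $x\in(0,1)$ and take $C_i=x\Pi$. Here $\Pi$ is a projection whose rank is at most, and asymptotic to, $2K/(-\ln(1-x))$. We build $\Pi$ on disjoint blocks whose common length is a multiple of $n_d$ and tends to infinity. This is possible because $N/k\to\infty$.

In (a), let $\Pi$ project onto the sequences that are constant on each block. Then $\|S_d\Pi-\Pi\|\to0$, so all entries of $\Gamma$ between alternatives tend to $\beta(x)\mathcal E$. The log-likelihood ratios (16) then agree up to $o_P(1)$, and one threshold test serves all delays.

In (b), let $\Pi$ project onto the sequences that are $n_d$-periodic with zero mean on each block. On this space, $S_d$ is within $o(1)$ in operator norm of the blockwise cyclic shift. A nontrivial cyclic shift has normalized trace $-1/(n_d-1)$ there. Hence $\Gamma$ tends to the Gram matrix of a regular simplex of energy $\beta(x)\mathcal E$.

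Taking the supremum over $x$ proves both claims. ∎

Table I evaluates $\beta$, together with the optimal rate $-\frac12\log_2(1-x)$ per filtered sample. For comparison, correlating the signs of aligned samples replaces $x$ by $2/\pi$ in the numerator of $\beta(x)$ and the denominator by $2\ln2$.

**Table I: Efficiency of optimal and one-bit encoding**

| $L$ | $\ell$ | Optimal $\beta$ | Bits per filtered sample | One-bit $\beta$ |
|---|---|---|---|---|
| 1 | 1 | 1 | $\to0$ | 0.459 |
| 2 | 1 | 2 | $\to0$ | 1.211 |
| 3 | 1 | 3.291 | 0.33 | 2.255 |
| 2 | 0 | 0.407 | 0.91 | 0.292 |

A vanishing rate, as used in [1], attains $\beta$ exactly when the fusion center has its own sensor and $L\le2$. For two sensors and a remote fusion center, one-bit sampling is the classical choice at a fixed data rate [22]. The last row shows that the best possible encoders save about 28% of its bits.

The choice of filters also matters. With $N=2^k$, $\rho$ times the largest raw sample tends to $\sqrt{\mathcal E}$ in probability. The detector of [1] therefore has limiting detection probability $1-\Phi(u-\sqrt{\mathcal E})\Phi(u)^{2d_m}$, where $\Phi(u)^{n_d}=1-\alpha$. For $d_m=50$, $\alpha=0.01$ and $P_{\rm D}=0.9$, it needs $\mathcal E\approx25.0$, while the optimum needs $\mathcal E\approx13.0$. The estimator of [3] attains $p(\sqrt{\mathcal E})$, so it uses $n_d/(n_d-1)$ times the minimum number of bits.

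## V. Concluding Remarks

For weakly correlated Gaussian observations, every one-way encoder can be traded for an extremum encoder without changing the samples, the bit budget or the decoder. Up to a vanishing noise penalty, this is possible throughout the range $k\ll\rho^{-4}$ and, in general, no further. At the detection scale $k\asymp\rho^{-2}$, it reduces finite decision problems on a fixed network to the matrix optimization (6)–(7).

The conversion may use $2^k$ filters, and we make no claim about its computational cost. The results do not cover feedback, non-Gaussian sources or unknown marginals, and they do not give the optimum at a fixed correlation. We also do not know whether the exponent $5/3$ in Theorem 1(b) can be raised to $2$.
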